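# Linear Hitting Times Do Not Suffice for Learning to Stabilize Partially-Controllable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially-controllable network, some nodes follow an unknown policy that may depend on the queue lengths. Liang and Modiano study such networks under two assumptions: some policy keeps the backlog bounded, and non-transient queue length vectors can be reached from one another in expected time linear in their distance. Their learning algorithm, TUCRL, drops packets. We ask whether a better algorithm could do without dropping, and show that none can. We construct a family of single-flow networks, with a fixed but very large number of queues, that satisfy both assumptions with common constants. On a random member, every algorithm that drops nothing has backlog at least $t/4$ at any large time $t$, with probability at least $1-\delta$. Here $\delta>0$ is chosen in advance. Moreover, an algorithm that stabilizes every member by dropping new arrivals must drop, in limit superior, a fraction $1-\delta$ of the traffic on one of them. The construction stores in the queues a position on a self-similar graph, on which a learner is unlikely ever to secure a large safe region.

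## I. Introduction

Backpressure routing [2] stabilizes a network without knowing its statistics, provided that every node runs it. In overlay networks this condition fails, since the underlay follows rules of its own. Liang and Modiano [1] model this as a *partially-controllable network*. When the uncontrollable nodes react to queue lengths, the operator faces a Markov Decision Process (MDP) with unknown dynamics and infinitely many states.

Such an MDP may contain traps, and no learner can be expected to avoid a trap it has never seen. The remedy in [1] is to assume *linear hitting times*: an informed operator can move between non-transient states $\mathbf Q$ and $\mathbf Q'$ in expected time $L\|\mathbf Q-\mathbf Q'\|_1$. Their TUCRL algorithm makes the state space finite by dropping arrivals at a threshold $V$, and is stated to drop a fraction $O(1/V)$ of the packets.

It is natural to hope that the dropping can be removed. Under linear hitting times, any single mistake can be undone in constant expected time. The number of states within a given distance grows only polynomially. A few lucky guesses therefore give the learner a foothold, which it can try to enlarge.

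In this paper, we show that the dropping cannot be removed. In our networks every mistake is cheap to undo for an operator who knows how. For a learner, each attempt to enlarge its foothold risks being carried into unfamiliar states for good.

### A. Related Work

Throughput-optimal overlay routing is known for underlays with fixed paths and universally stable forwarding [3]. For finite MDPs, a finite diameter suffices for sublinear regret [4]. Results for infinite state spaces use additional resources: RL-QN [5] is given a stabilizing policy, and Shah, Xie and Xu [6] sample transitions from a simulator.

On the negative side, Freund, Lykouris and Weng [7] bound the transient cost of learning unknown service rates, in systems that are eventually stabilized. The closest result is by Ayesta, Foss, Jonckheere and Puricelli [8]. They show that *local* learning rules, such as Q-learning, can be unstable in two-queue systems under certain initializations. Our networks are far more artificial than theirs, but our lower bound covers every algorithm.

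Several ingredients come from elsewhere. Hiding a correct action in each state is a standard device in exploration lower bounds [9]. Our graph is inspired by Laakso's spaces [10] and by edge-replacement constructions [11], [12]. The usual Laakso graphs do not embed in Euclidean space with bounded distortion [11], so we lengthen all routes but one. The embedding uses Assouad's coloring method [13], in the spirit of the embedding of doubling trees [14]. The recursion over scales is in the tradition of Gács [15]. Lemma 3 uses Khas'minskii's argument [16], and Lemma 4 adapts the classical decomposition of capacity into escape probabilities.

### B. Our Contributions

First, we construct a directed graph that embeds in a fixed-dimensional lattice with bounded distortion (Theorem 1). On this graph, any noisy walker who must guess a key to steer at each vertex keeps visiting new vertices at a linear rate, with high probability (Theorem 2).

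Next, we turn the graph into networks that satisfy both assumptions of [1], and show that no algorithm stabilizes all of them without losing almost all traffic on one (Theorem 3 and Corollary 1). In particular, the $O(1/V)$ guarantee of [1] needs a further hypothesis. All network parameters remain fixed as time grows.

## II. System Model

We use the model of [1] with one flow. There are $N$ nodes with queue length vector $\mathbf Q(t)$, and a destination. The network starts empty. The network events $\omega_t$ are i.i.d. Arrivals and transmissions per slot are bounded, and a node can send only packets that it holds at the start of the slot. The uncontrollable nodes follow a fixed map $\pi_u$ from $(\omega_t,\mathbf Q(t))$ to routing actions.

An *algorithm* chooses the controllable action from a finite set. It may be randomized and may know everything except $\pi_u$. It sees $\omega_t$ and $\mathbf Q(t)$ before acting, and the uncontrollable actions afterwards. As in [1], it may drop new arrivals, but it cannot discard queued packets.

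**Definition 1.** A network is *rate stable* if $\mathbb E\|\mathbf Q(t)\|_1/t\to0$.

The two assumptions of [1] are imposed on the system without dropping. We take the first in the strong form used in the proofs there.

**Assumption 1.** Some policy keeps $\|\mathbf Q(t)\|_1\le B$ for all $t$, with probability one.

**Assumption 2.** If neither $\mathbf Q$ nor $\mathbf Q'$ is transient under every policy, then some policy leads from $\mathbf Q$ to $\mathbf Q'$ in expected time at most $L\|\mathbf Q-\mathbf Q'\|_1$.

## III. A Graph That Resists Learning

Fix $b=10^{15}$ and write $[b]=\{1,\dots,b\}$. The letters $c,C$ denote positive constants that depend only on $b$ and may change between uses.

### A. Graph Construction

The *pattern* $\Gamma$ has vertices $(i,x)$, with *layer* $i\in\{0,\dots,5\}$ and *index* $x\in[b]$. Its edges are
$$(0,x)\to(1,x),\qquad (i,x)\to(i+1,y)\ \ (i=1,2,3),\qquad (4,x)\to(5,x),$$
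for all $x,y\in[b]$. The five edges with both ends of index 1 form the *spine*. Every other edge is then subdivided by a *midpoint*.

A *level-0 cell* is a directed edge. Its ends are its entry and exit *ports*. A level-$k$ port is a copy of $[b]^k$. To form a level-$(k+1)$ cell, replace each vertex of $\Gamma$ by a level-$k$ port, and each edge by a level-$k$ cell joining the two ports. The new entry port is the union of the ports in layer 0. The new exit port is the union of those in layer 5.

Identify the level-$k$ cell with the first spine edge of the level-$(k+1)$ cell. Let $X$ be the increasing union of these *initial cells*. Its *root* $o$ is the tail of the initial edge. Distances in $X$ ignore edge directions.

The level-$k$ cells partition the edges of $X$ and meet only in whole ports. The *interior* of a cell excludes its ports. The *star* of a level-$k$ port consists of the port and the interiors of the level-$k$ cells at it. A path *crosses* a cell when it passes through it from one port to the other, either *forward* or *backward*.

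Shrinking level-$k$ ports to vertices and level-$k$ cells to edges gives a graph $X_k$ isomorphic to $X$. Neighbors of ports are understood in $X_k$. A vertex or port of out-degree $b$ is *branching*. We use the following facts.

- **(F1)** $X$ is acyclic, its out-degrees are 1 or $b$, and its in-degrees are at most $b$. An edge is the only directed path between its ends. A vertex of a port has exactly one edge in each cell at that port.
- **(F2)** A level-$k$ cell has at most $(7b^2)^k$ edges and diameter at most $C5^k$. Every crossing takes at least $5^k$ steps. A directed crossing takes at most $10^k$ steps.
- **(F3)** The ends of a directed path that crosses a level-$k$ cell are at least $5^k$ apart.

Facts (F1) and (F2) follow by induction. For the diameter, the spines join the vertices $(1,\dots,1)$ of the two ports in $5^k$ steps, so the radius grows by at most $C5^k$ from level $k$ to level $k+1$. For (F3), acyclicity shows that any path between the two ends visits two distinct level-$k$ ports, and hence crosses a cell.

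Call a branching vertex *critical* for $w$ if exactly one of its out-edges begins a directed path to $w$.

**Lemma 1.** *A directed path that crosses a level-$l$ cell and ends at $w$ contains at least $l$ vertices critical for $w$.*

*Proof.* Each branching vertex lies in layer 1, 2 or 3 of a level-$(i+1)$ cell for a unique $i$, its *order*. The path leaves a branching vertex of every order $i<l$. Let $u$ be the last one of order $i$.

Then $w$ lies no further than the next branching layer of order $i$. That layer is in the same level-$(i+1)$ cell, or is layer 1 of a following cell. Up to that layer, different out-edges of $u$ lead to disjoint sets, because the chosen index is retained. By acyclicity, $w$ cannot be reached from beyond that layer. Thus $u$ is critical. ∎

### B. Embedding into the Queue Length Space

**Theorem 1.** *There are an integer $d$ and a map $f:X\to\mathbb Z_+^d$ with $f(o)=0$ such that, for all $u,v$,*
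$$\operatorname{dist}(u,v)\le\|f(u)-f(v)\|_1\le C\operatorname{dist}(u,v).$$

*Proof.* We separate vertices by tent functions at all scales and add these functions in finitely many color classes. See Appendix A. ∎

### C. Walks with Locked Vertices

A *walk* is a random process on $X$, adapted to some filtration, with two kinds of steps. A *throw* follows an out-edge that is uniform given the past and the kind of step. A *steer* moves to any neighbor or stays put.

A vertex is *locked* if it has had at most 30 earlier visits and no earlier steer. The only restriction on a walk is that, at a locked vertex, the conditional probability of a steer is at most $p$. We assume $p\le b^{-10}$.

Define two suprema of conditional probabilities, over all walks and histories.

- Suppose the walk has just stepped from the entry port into a level-$k$ cell whose interior was unvisited. Let $s_k$ be the supremum probability that it returns to the entry port before reaching the exit port.
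- Suppose the walk is in the star of a level-$k$ port $P$ for the first time, having come from an in-neighbor or having started on $P$. Let $a_k$ be the supremum probability that it crosses a cell backward from $P$ before it next visits an out-neighbor of $P$.

**Lemma 2.** *For every $k$, $a_k\le10^{-4k}p$ and $p+s_k\le b^4p$.*

*Proof.* See Appendix B. ∎

Lemma 2 makes long retreats unlikely. This is not yet enough, since a walk might linger for an exponentially long time in a region that it has unlocked. The next theorem rules this out.

**Theorem 2.** *For every $\delta>0$ there are $\gamma>0$ and $n_0$ with the following property. Suppose each step of a walk is a throw with conditional probability at least $1/3$. Then, for each $n\ge n_0$, the walk visits at least $\gamma n$ distinct vertices in $n$ steps with probability at least $1-\delta$.*

*Proof.* We show that exploring a region thoroughly, in any order, requires surviving very many chances of leaving it forever. See Appendix C. ∎

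## IV. Queue-Dependent Uncontrollable Policy

### A. Network Construction

The network has $N=d+4$ nodes: a source, one controllable node, $d$ position nodes, a penalty node and a clock node. The position queues store $f(v)$ for a vertex $v\in X$. The penalty queue stores an integer $z\ge0$, and the clock queue stores 0, 1 or 2.

Each vertex has a *key* in $[m]$. Members of the family differ only in their keys. There are $2b+3$ *commands*: move to a specified neighbor, change $z$ by $\pm1$, or stay. An impossible command means stay. Put $H=m(2b+3)$. In each slot the controllable node offers $\alpha\in[H]$ packets to the destination. Its queue length $Q_c$, taken modulo $H$, encodes a guessed key and a command.

Exactly $A$ packets arrive at the source in each slot. A slot is *active* if the source holds at least $A$ packets at its start. In other slots the uncontrollable nodes send nothing.

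In an active slot the source sends all its packets, up to $2A$. Of these, $(2H-Q_c)^+$ go to the controllable node. Others raise the stored values as required, and the rest go to the destination. A stored value is lowered by sending packets to the destination.

The clock advances modulo 3 in each active slot. When it reads 2, the network makes a *step*. For this purpose $\omega_t$ contains a bit $\xi$ with $\mathbb P[\xi=1]=1/3$, and an independent uniform choice of out-edge.

1. If $\xi=1$ and $v\ne o$, then $v$ is thrown and the key is not consulted.
2. Otherwise, if the guess equals the key of $v$, the command is executed.
3. Otherwise, $v$ is thrown and $z$ increases by $\Lambda$.

If the position or clock queues hold an invalid value, each nonempty one instead sends one packet to the destination. The integers $m$ and $\Lambda$ are chosen in Appendix D. The rate $A$ is then taken large enough to supply all of the transfers above.

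### B. Performance of an Arbitrary Algorithm

**Theorem 3.** *For every $\delta\in(0,1)$, the parameters can be chosen so that all members of the family satisfy Assumptions 1 and 2 with the same $B$ and $L$, and the following holds when the keys are independent and uniform.*

- **(Queue Length)** *For every algorithm that drops no packets and every sufficiently large $t$,*
$$\mathbb P\big[\|\mathbf Q(t)\|_1\ge t/4\big]\ge1-\delta.$$
- **(Throughput)** *For every algorithm and every sufficiently large $n$, the probability of delivering more than $6An$ packets before the backlog reaches $n$ is at most $\delta$.*

*Proof.* The stored vertex performs a walk. By Theorem 2 it meets new keys at a linear rate, and the resulting penalties outweigh any decrease of $z$. See Appendix D. ∎

**Corollary 1.** *For the family of Theorem 3:*

(a) *Every algorithm that drops no packets fails to be rate stable on some member.*

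(b) *If an algorithm is rate stable on all members, then on some member $\limsup_T\mathbb E[\eta_T]\ge1-\delta$, where $\eta_T$ is the fraction of packets dropped in $T$ slots.*

*Proof.* See Appendix D. ∎

We make three observations. First, linear growth is the worst possible order, because arrivals are bounded. An informed operator keeps the same networks bounded.

Second, TUCRL is rate stable for every $V$, so part (b) applies to it. The dropping bound of [1, Theorem 2], whose constants are common to our family, therefore cannot hold under the two assumptions as stated. Its proof uses Assumption 2 inside the *truncated* system [1, Observation 1]. We make no claim against that theorem when this is added as a hypothesis. Part (a) does not involve truncation.

Third, this is a worst-case result. The number of queues is an enormous absolute constant, and $\pi_u$ reads the whole queue length vector. The non-transient states form a fractal subset of the lattice, as Assumption 2 permits.

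## V. Conclusions

We have shown that a bounded-backlog policy and linear hitting times do not make a partially-controllable network learnable, even when new arrivals may be dropped. We leave open the smallest number of queues for which this happens. We also leave open the case in which all queue length vectors communicate.

## Appendix A: Proof of Theorem 1

**Tents.** Call a cell *straight* if it replaces a spine edge of its parent, and *bent* otherwise. A level-$k$ port is *free* if all level-$k$ cells at it are bent. The free ports are those that replace a midpoint or a vertex of index other than 1.

On $\Gamma$, put $\phi(i,x)=i/5$ and interpolate at midpoints. Define $\phi_U$ on each cell $U$ recursively. It equals $\phi$ on the ports of the subcells, and on each subcell $U'$ it is an affine function of $\phi_{U'}$. Thus $\phi_U$ is 0 on the entry port and 1 on the exit port.

The *tent* of a free level-$k$ port is $5^k\phi_U$ on incoming cells, $5^k(1-\phi_U)$ on outgoing cells, and zero elsewhere. Only finitely many tents are nonzero at any vertex. We also use the *root function*, which equals $5^k\phi_U$ on the initial level-$k$ cell $U$. Its slope is at most 1.

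A level-$k$ tent can vary on an edge only if the level-$k$ cell containing that edge is bent. Its slope is then $2^{-i}$, where $i$ counts the bent cells of lower level containing the edge. Hence
$$\text{on any edge, at most two tents have slope }2^{-i},\ \text{for each } i\ge0.\tag{1}$$

**Separation.** Give the edges of $X_k$ length $5^k$, and project $X$ to $X_k$ using the functions $\phi_U$. The root function and the tents of level at least $k$ factor through this projection. They are affine on edges, with slope at most 1. On each edge one of them has slope exactly 1: use a tent of the smallest bent cell containing the edge, or the root function if there is no such cell.

*Claim.* Let two points lie on equal or adjacent edges of $X_k$, at distance $D$ along those edges. Then one of these functions differs on them by at least $D/3$.

For equal edges this was just shown. Two adjacent straight edges map isometrically into equal or adjacent edges of $X_{k+1}$. By going up finitely many levels, we may therefore assume that one edge is bent.

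One of the two edges then has a free far end. Indeed, either the far end of the bent edge is a midpoint, or the two edges are the halves of a non-spine edge. Let the point on that edge be at distance $r$ from the common end. The tent at its far end gives difference $r$. A function of slope 1 on the other edge gives difference at least $D-2r$. The claim follows.

Now take $u\ne v$ in $X$. If they lie on equal or adjacent edges, apply the claim. Otherwise let $k$ be least such that they lie in level-$(k+1)$ cells with a common port. Then $\operatorname{dist}(u,v)\le C5^k$, and their level-$k$ subcells have no common port.

If a level-$k$ tent is at least $5^k/12$ at one of the two vertices, it vanishes at the other. If there is no such tent, each projection to $X_k$ can be moved by at most $5^k/12$, within its edge, onto the spine of its parent. The new points are at least $5^k$ apart. The claim, applied in $X_{k+1}$, gives a difference of at least $5^k/3-5^k/6$ at $u,v$.

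In all cases, some tent or the root function differs on $u,v$ by at least $c_0\operatorname{dist}(u,v)$, for a constant $c_0>0$.

**Coloring.** Put $\varepsilon=c_0/10$. A level-$k$ tent $g$ *conflicts* with another tent $g'$ of level at least $k$ if $g'$ has slope at least $\varepsilon$ on an edge within distance $5^k/\varepsilon$ of the support of $g$.

By (F2), those edges lie in boundedly many level-$k$ cells. For each such cell, only the lowest $1+\log_2(1/\varepsilon)$ bent cells containing it can supply $g'$. So each tent conflicts with boundedly many tents of equal or higher level. Any finite set of tents can therefore be colored greedily, from the top level down, with a bounded number of colors. Compactness extends this to all tents.

Use the sum of each color class as one coordinate, and the root function as another. By (1), the resulting map is Lipschitz.

For the lower bound, let $D=\operatorname{dist}(u,v)$ and suppose a tent $g$ differs by at least $c_0D$. Then $g$ has slope at least $c_0$ somewhere on a shortest path from $u$ to $v$. Consider the other tents of its color.

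- Those of no higher level that are nonzero at $u$ or $v$ have height below $\varepsilon D$, since they do not conflict with $g$. There are at most four per level, so they contribute at most $5\varepsilon D$.
- Those of higher level have slope below $\varepsilon$ along the path, since $g$ has height at least $c_0D$. By (1), they contribute at most $4\varepsilon D$.

This coordinate therefore differs by at least $\varepsilon D$. All coordinates are nonnegative and vanish at $o$. Multiplying by a large constant and rounding down gives $f$. ∎

## Appendix B: Proof of Lemma 2

Clearly $s_0=0$ and $a_0\le p$. The star of a level-$(k+1)$ port contains at most $\nu=9b^3$ level-$k$ ports. Put $\beta_k=p+s_k$. We prove
$$s_{k+1}\le s_k+\nu a_k,\qquad a_{k+1}\le\nu a_k\big[(\nu+48)\beta_k+(259/b)^4\big].\tag{2}$$
Since $\nu(259/b)^4<5\cdot10^{-5}$ and $p\le b^{-10}$, induction then gives $a_k\le10^{-4k}p$ and $s_k\le2\nu p$.

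Until the first backward crossing at level $k$, the level-$k$ ports visited form a directed path. That crossing starts from the last port $P$ of the path, before any out-neighbor of $P$ is visited. It is thus an instance of the event defining $a_k$.

To return to the entry of a level-$(k+1)$ cell, the walk must either return from its first subcell or make such a crossing. This proves the first inequality.

For the second, fix a level-$(k+1)$ port $P^*$, and stop the walk when it visits an out-neighbor of $P^*$. Call the level-$k$ ports in the star of $P^*$ *inner*. A directed path contains at most 20 inner ports, of which at most seven are branching.

Let $\tau$ be the end of the first backward crossing from an inner port. Let $P$ be that port, and let $P^-$ be its predecessor on the path, if it has one. Call $P$ and $P^-$ *exceptional*.

A visit to an inner port is *irregular* in either of two cases:

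- the step is a steer;
- the step is a throw into a cell with unvisited interior, and the walk returns before crossing that cell.

At a locked vertex this has conditional probability at most $\beta_k$.

**Before $\tau$.** Consider the event that the first visit to some port preceding $P^-$ is irregular. For each fixed $P$, this is decided when the star of $P$ is first entered, and has probability at most $20\beta_k$. Its total contribution to $a_{k+1}$ is at most $20\nu\beta_ka_k$. Exclude it. Each port preceding $P^-$ has then been visited once, regularly.

**From $\tau$ on.** Call a visit to a non-exceptional inner port *watched* if it is the first visit to that port or if the port is branching. Consider the period before the 29th watched visit to a branching port. It contains at most $\nu+28$ watched visits. Up to the first irregular one, all are at locked vertices. The probability of an irregular watched visit in this period is therefore at most $(\nu+28)\beta_k$. We analyze the walk while none has occurred.

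From a branching port, follow each out-edge until the next branching inner port or an out-neighbor of $P^*$. This gives $b$ *corridors*, disjoint except at their origin. Call a corridor *blocked* if it contains a visited inner port other than its origin.

The first visit to a non-exceptional, non-branching port carries the walk to its out-neighbor, unless that neighbor was already visited. Hence a blocked corridor contains an exceptional port or ends at a visited branching port. At most $2+7+28=37$ corridors are blocked.

In an unblocked corridor from a non-exceptional port, all cell interiors are unvisited, because an earlier throw into it would have crossed its first cell. A throw into such a corridor therefore carries the walk to its end. Seven consecutive throws of this kind stop the walk.

To reach the 29th visit, the walk must thus choose a blocked corridor in each of four successive groups of seven throws. This has probability at most $(7\cdot37/b)^4$.

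If there is no irregular watched visit and no 29th visit, the walk steers from at most two branching inner ports, the exceptional ones. A backward crossing from $P^*$ requires steers from three, in layers 3, 2 and 1. So no such crossing occurs. Summing over $P$ proves (2). ∎

## Appendix C: Proof of Theorem 2

For $j\ge1$, a *$j$-zone* is the star of a level-$(4j+4)$ port. Each vertex lies in one or two $j$-zones. Put $M_j=C_1(7000b^2)^j$, with $C_1$ a large constant fixed in Lemma 4.

For a $j$-zone $S$, a vertex $v\in S$ and a finite set $O\not\ni v$, define
$$e(v,O,S)=\inf\ \mathbb P[\text{the walk never visits }O\text{ and visits at most }M_j\text{ vertices of }S].$$
The infimum is over walks started at $v$ with no history.

Given a sequence $v_1,v_2,\dots$ of distinct vertices, let $O_i=\{v_1,\dots,v_{i-1}\}$. The *weight* of $S$ is
$$W(S)=\sum_{i:\,v_i\in S}e(v_i,O_i,S).$$

We first show that large weights are very unlikely.

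**Lemma 3.** *List the vertices of any walk in order of first visit. Given the past at the first visit to a $j$-zone $S$, we have $\mathbb P[W(S)\ge3rM_j]\le2^{-r}$ for every integer $r\ge0$.*

*Proof.* For $v_i\in S$, let $I_i$ indicate that, from its first visit to $v_i$, the walk avoids $O_i$ and visits at most $M_j$ vertices of $S$. Until it hits $O_i$, the walk obeys the restriction on a walk with no history. Hence $I_i$ has conditional expectation at least $e(v_i,O_i,S)$.

Only the last $M_j$ vertices discovered in $S$ can have $I_i=1$. So at any first visit, the expected weight still to be accumulated is at most $M_j$. By Markov's inequality, a further weight of $2M_j$ is accumulated with probability at most $1/2$. Each term is at most 1, and iteration proves the lemma. ∎

Next we show that a safe region forces a large weight. Put $R_j=2\cdot10^{4j}$. A set *$j$-shelters* $u$ if it contains every vertex reachable from $u$ in at most $R_j$ forward steps.

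**Lemma 4.** *Suppose $\{v_1,\dots,v_n\}$ $j_0$-shelters $u$. Then, for some $j\ge j_0$, a $j$-zone $S$ within distance $C5^{4j}$ of $u$ has $W(S)\ge c(b^3/16)^j$.*

*Proof.* We use an auxiliary walk. As a prelude, make throws from $u$ until a level-$4j_0$ cell has been crossed. This takes at most $R_{j_0}$ steps, so it ends at some $v_i$. Start a walk with no history there, at time 0.

For $j\ge j_0$, let $t_j$ be the time at which this walk first completes a crossing of a level-$(4j+4)$ cell. Put $t_{j_0-1}=0$, and call $[t_{j-1},t_j)$ *stage $j$*. During stage $j$ the walk is within $C5^{4j}$ of $u$, so only boundedly many $j$-zones are available to it.

Let $G$ be the event that, for every $j\ge j_0$, no level-$j$ cell is crossed backward by time $t_j$. Steps 1–3 below hold for every choice of walk.

*Step 1: $\mathbb P[G]\ge3/4$.* Take the least $j$ for which the condition fails. Before the failure, the level-$j$ ports visited form a directed path with at most $2\cdot10^{3j+4}+1$ ports. The backward crossing starts from its last port $P$.

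If $j=j_0$, the walk either started on $P$ or first entered its star from an in-neighbor. If $j>j_0$, the failure occurs after $t_{j-1}$, because it contains a backward crossing at level $j-1$. The path then has at least $5^{3j}$ edges. By (F1) the star of $P$ does not contain the starting vertex, so it was again first entered from an in-neighbor.

Each port on the path has at most $b$ out-neighbors. Lemma 2 gives
$$\mathbb P[G^c]\le\sum_{j\ge1}3b\,10^{3j+4}a_j\le1/4.$$

*Step 2: on $G$, the walk visits at most $M_j$ vertices, over all time, of any $j$-zone that it meets in stage $j$.* In a stage $j'>j_0$, its directed path in $X_{j'}$ has crossed a level-$3j'$ cell. By (F2) and (F3), the walk is at distance at least $(5^{3j'}-2)5^{j'}$ from its start. So, for a constant $J$, it never meets the zone after stage $j+J$.

Until then it stays in the stars of at most $C10^{3j}$ level-$(j+J)$ ports. Each star has at most $C(7b^2)^j$ vertices. This determines $C_1$.

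*Step 3: for any $v$, the probability of visiting $v$ in stage $j$, with no earlier backward crossing at level $j$, is at most $C(2/b)^{3j}$.* Consider the directed path in $X_j$, including the prelude if $j=j_0$. It must reach one of the at most two ports whose stars contain $v$, after crossing a level-$3j$ cell. By Lemma 1, it must make the one correct choice at $3j$ critical ports.

Consider the first arrival at any branching port of the path other than the initial one. The outgoing cells have unvisited interiors. By Lemma 2, a specified one is crossed next with conditional probability at most $1/b+p+s_j\le2/b$. The claim follows.

*Step 4: choice of the walk.* Give $v_i$ rank $i$, and all other vertices infinite rank. Suppose the walk reaches a vertex $v_i$ of lower rank than all its earlier vertices, in stage $j$. It then selects a $j$-zone $S\ni v_i$ and imitates a walk that attains $e(v_i,O_i,S)$ within $1/(4n)$. It does so until it hits $O_i$. This is allowed, since a vertex locked in the full history is also locked in the more recent history.

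Let $v_i$ be the vertex of least rank ever visited. On $G$, Step 2 shows that the event defining $e(v_i,O_i,S)$ occurs. Sum over $i$, the stage and the zone, and apply Step 3. There are at most $n$ imitations, so
$$\frac34\le\frac14+\sum_{j\ge j_0}C(2/b)^{3j}\sum_S W(S).$$
The inner sum has boundedly many terms. Hence $W(S)\ge c\,2^{-j}(b/2)^{3j}$ for some $j$ and $S$. ∎

Finally, we prove the theorem. Call a $j$-zone *heavy* if its weight satisfies the bound in Lemma 4. The ratio of that bound to $M_j$ is at least $c10^{9j}$. By Lemma 3, a zone becomes heavy with conditional probability at most $2\exp(-c10^{9j})$.

At most $2(n+1)$ $j$-zones are entered in $n$ steps. Each has at most $C^j$ vertices within distance $C5^{4j}$. Let $Y_j$ count the vertices that are $j$-sheltered by the set visited in $n$ steps. Lemma 4 gives
$$\mathbb E Y_j\le Cn\sum_{i\ge j}C^i\exp(-c10^{9i})\le Cn\exp(-c10^{9j}).\tag{3}$$

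Let $N_j$ count the times $t<n$ at which the current vertex is $j$-sheltered, but not $(j+1)$-sheltered, by the set visited so far. Put $R=R_{j+1}$. At each such time, the walk is thrown to a new vertex within $R$ steps with conditional probability at least $(3b)^{-R}$.

A vertex discovered in this way accounts for at most $R$ such times. It lies within $R$ forward steps of a vertex counted by $Y_j$. Therefore
$$\mathbb E N_j\le(3b)^R\,R\,b^{R+1}\,\mathbb E Y_j\le Cn\exp\big(C10^{4j}-c10^{9j}\big).$$

Choose $j_0$ so that $\sum_{j\ge j_0}\mathbb E N_j\le\delta n/4$. With probability at least $1-\delta/2$, the current vertex is not $j_0$-sheltered at $n/2$ or more of the times $t<n$. From each such time, a new vertex is found within $R_{j_0}$ steps with conditional probability at least $(3b)^{-R_{j_0}}$.

Apply Azuma's inequality in each residue class of $t$ modulo $R_{j_0}$. For some $\gamma>0$ and all large $n$, at least $\gamma n$ vertices are found in $n$ steps, except with a further probability of $\delta/2$. ∎

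## Appendix D: Proof of Theorem 3 and Corollary 1

Choose $p\le b^{-10}$ with $b^4p\le\delta/3$, and an integer $m\ge30+1/p$. Let $\gamma$ be given by Theorem 2 for $\delta/3$, and put $\Lambda=\lceil8/\gamma\rceil$.

**Assumption 1.** Without dropping, every slot after the first is active. Once the controllable node has been filled, its next queue length is $2H-\alpha$. The operator thus selects the guess and the command one slot before each step. An informed operator always enters the key of $o$ and the command to stay. The backlog never exceeds $B=A+2H+2$.

**Assumption 2.** Call a state *normal* if the source holds $A$ packets, $H\le Q_c<2H$, and the stored values are valid. Without dropping, every policy leads from every state into the set of normal states and never leaves it. All other states are therefore transient under every policy.

Fix normal states $\mathbf Q\ne\mathbf Q'$. The first step may use a wrong guess, which moves $(v,z)$ by at most $\Lambda+1$ in $X\times\mathbb Z_+$. After that, use the correct keys and command a move toward the target. Each step reduces the distance by 1 with probability at least $2/3$, and otherwise increases it by at most 1. The expected number of steps is at most three times the distance.

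On arrival the clock runs through all three values, and the operator can set $Q_c$ as required for any one of them. By Theorem 1, the expected time is at most $L\|\mathbf Q-\mathbf Q'\|_1$, with $L$ independent of the keys.

**The lower bound.** First suppose that the algorithm drops nothing after some fixed time, so that there are infinitely many steps. Regard a step under rule 2 as a steer.

The observations depend on the keys only through the outcomes of the comparisons in rules 2 and 3. At a locked vertex, the key is thus uniform on at least $m-30$ values, and a steer has probability at most $p$. Whether a step occurs in slot $t$, and which guess it uses, are determined by $\mathbf Q(t)$. Hence $\omega_t$ is independent of these choices, and the stored vertex performs a walk.

Away from $o$, each step is a throw with probability at least $1/3$. Modify the walk by replacing its first steer at $o$, and all later steps, with throws. Theorem 2 applies to the modified walk.

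The two walks differ only if the first guess is correct or the modified walk returns to $o$. The root lies in the entry port of every initial cell. By Lemma 2, the walks therefore differ with probability at most $p+\sup_ks_k\le\delta/3$.

Each step from a new vertex incurs the penalty with conditional probability at least $\frac23(1-1/m)\ge\frac12$. By Theorem 2 and Azuma's inequality, for large $n$ the first $n$ steps incur at least $\gamma n/4$ penalties, with probability at least $1-\delta$. A step lowers $z$ by at most 1. On this event, after step $n$,
$$z\ge\Lambda\gamma n/4-n\ge n.\tag{4}$$

Without dropping, $\lfloor(t-1)/3\rfloor$ steps are complete at time $t$. This gives the queue length bound.

In general, the source has sent at most $6An$ packets by the end of step $n$. So (4) gives the throughput bound. A violation of that bound occurs at a finite time. For an arbitrary algorithm, we may therefore disable dropping after time $T$ and let $T\to\infty$. This proves Theorem 3. ∎

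**Proof of Corollary 1.** The ratios $\|\mathbf Q(t)\|_1/t$ are at most $A$. By the reverse Fatou lemma over the keys, an algorithm that drops nothing has
$$\limsup_t\mathbb E\|\mathbf Q(t)\|_1/t\ge(1-\delta)/4$$
on some member. This proves (a).

For (b), dominated convergence gives $\mathbb E\|\mathbf Q(t)\|_1=o(t)$ under random keys. Fix $\varepsilon>0$. The backlog changes by a bounded amount per slot. If it reaches $\varepsilon T$ by time $T$, its sum over the first $2T$ slots is therefore at least a constant times $T^2$. By Markov's inequality, this has probability $o(1)$.

Apply the throughput bound with $n=\lceil\varepsilon T\rceil$. The expected fraction of the $AT$ arrivals delivered by time $T$ is at most $\delta+6\varepsilon+o(1)$. Let $\varepsilon\to0$ and apply Fatou's lemma. On some member, the expected delivered fraction has limit inferior at most $\delta$. Only $o(T)$ packets remain queued in expectation, so the rest are dropped. ∎
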